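# Identifying Littlewood's software reliability model from failure times: a sharp condition on the order of the execution time laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exponential execution times, the parameters of Littlewood's model for modular software cannot in general be recovered from failure times. We give each module an unknown execution time law, and assume that these laws are regular at the origin and that the module failure rates are distinct. We prove identifiability within the class where no execution time law has a rational Laplace transform of degree one or two. The failure process then determines the number of modules, the transition probabilities, the execution time laws, and all module and interface failure parameters. This becomes false if degree two is allowed. On any σ-compact subclass with finite second moments, a minimum distance estimator based on one record of $K$ failures is consistent. Under a rank condition on the interface failures, it estimates the transition and failure parameters at rate $K^{-1/2}$, with no parametric form for the execution times.

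**Keywords:** Identifiability, Hidden semi-Markov process, Point process, Minimum distance estimation.

## 1 Introduction

An architecture-based reliability model is meant to tell where the failures of a program come from (see [Goseva-Popstojanova and Trivedi, 2001] for a survey). In operation, the failure times may be the only data. We ask whether they contain this information. The model is that of [Littlewood, 1975], in the semi-Markov form of [Littlewood, 1979], with execution time laws that depend on the current module only. There are $n\ge2$ modules.

- Module $i$ keeps control for a time with law $F_i$ on $(0,\infty)$ and finite mean $m_i$.
- Control then passes to module $j$ with probability $P(j,i)$. The matrix $P$ is irreducible and has zero diagonal.
- While module $i$ runs, it fails according to a Poisson process with rate $\mu_i\ge0$.
- A transfer from $i$ to $j$ causes an interface failure with probability $\mu(j,i)\in[0,1]$.
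- These mechanisms are independent, and failures do not disturb the execution.

We set $P_1(j,i):=P(j,i)\mu(j,i)$ and $P_0:=P-P_1$. The parameter is
$$\theta=\big(n,\;P_0,\;P_1,\;(\mu_i),\;(F_i)\big).$$
Only the inter-failure durations $\tau_1,\tau_2,\dots$ are observed.

When the $F_i$ are exponential, the failures form a Markovian arrival process with matrices $(D_0,D_1)$. For this case, [Ledoux, 2005] derived the filters needed to calibrate the model by the EM-algorithm. However, the pair $(SD_0S^{-1},SD_1S^{-1})$ gives the same stationary failure process when the columns of $S$ sum to one [Telek and Horváth, 2007, Ramírez-Cobo *et al.*, 2010]. If all rates are positive, every such $S$ near the identity gives another Littlewood model. No algorithm can then apportion the failures among modules and interfaces.

We show that this obstruction is tied to the low order of the exponential law. Let $\varphi_i$ be the Laplace transform of $F_i$. The *order* of $F_i$ is the degree of the reduced denominator of $\varphi_i$ if $\varphi_i$ is rational, and is infinite otherwise. Let $\mathcal C$ be the class of models satisfying the following conditions.

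- **(H1)** The rates are distinct. We label the modules so that $\mu_1<\dots<\mu_n$.
- **(H2)** Each $F_i(t)$ has an asymptotic expansion to all orders in integer powers of $t$ as $t\downarrow0$.
- **(H3)** Each $F_i$ has order at least three.

Conditions (H2) and (H3) hold for every law supported away from zero, including deterministic times. They also hold for lognormal laws, exponential laws with a timeout, and Erlang laws with at least three phases.

Theorem 1 states that $\theta$ is identifiable in $\mathcal C$, for every architecture and all interface failure probabilities. It also states that three cannot be replaced by two. Theorem 2 gives a consistent estimator on σ-compact subclasses with finite second moments, and the rate $K^{-1/2}$ under a rank condition on $P_1$.

If interface failures are known to be absent, the failure process is a Cox process. Its law determines that of its intensity [Grandell, 1976], so identifiability under (H1) is classical; see [Rydén, 1996] for the Markov case. Interface failures defeat this argument, because the observed and hidden processes jump together. Nonparametric identifiability is known for hidden Markov models [Gassiat *et al.*, 2016, Alexandrovich *et al.*, 2016]. Those results need observations that are independent given a finite Markov chain, and neither property holds here. The semi-Markov reliability inference of [Trevezas *et al.*, 2026] uses observed trajectories. We know of no earlier result that recovers the present model from failure times.

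The step from equal laws to similar minimal linear representations goes back to [Schützenberger, 1961]. See [Ito *et al.*, 1992] for hidden Markov chains, and [Asmussen and Bladt, 1999] for linear representations of point processes. Our subspace arguments are in the spirit of [Wonham, 1985], and the conclusion recalls the role of non-Gaussianity in [Comon, 1994]. The new steps are to prove that our representation, which may be infinite-dimensional, is minimal, and that it splits into modules in only one way.

## 2 Identifiability and estimation

### Main notation and convention

- Vectors are columns, and the columns of $P$ sum to one.
- Execution starts on entry into some module. Successive entries into module 1 cut it into independent, identically distributed *cycles*. The empirical laws of consecutive durations therefore converge almost surely. Their limit is called the *failure law*, and its expectation is denoted by $\mathbb E^0$.
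- For $a=(a_1,\dots,a_k)$ with positive integer entries, $|a|:=a_1+\dots+a_k$ and
$$g_a(t_1,\dots,t_k):=\prod_{l=1}^k\frac{t_l^{a_l-1}e^{-t_l}}{(a_l-1)!}\in[0,1],\qquad \rho_a:=\mathbb E^0g_a(\tau_1,\dots,\tau_k).$$
We add the index $a=0$, with $|0|:=0$ and $\rho_0:=\mathbb E^0\tau_1$. The family $\rho=(\rho_a)$ determines the failure law, by analyticity of the joint Laplace transforms.
- A prime refers to a second model, and a dot to a derivative with respect to the parameter.

### 2.1 Basic material on the hidden state

The hidden state is the active module together with its remaining execution time. We encode a measure on remaining times in module $i$ by its Laplace transform at $s+\mu_i$ and its mass. In this subsection only (H2) is assumed.

Let $\mathcal E$ be the space of pairs $v=(v(\cdot),\langle v\rangle)$ of the following kind. The mass $\langle v\rangle$ is a real number. The real function $v(\cdot)$ is meromorphic on $(0,\infty)$, has no pole at 1, and has an asymptotic expansion in $s^{-1},s^{-2},\dots$ as $s\to\infty$.

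Put $cv:=\lim_{s\to\infty}sv(s)$. On the $i$th summand $\mathcal E_i$ of $\mathcal E^n$, define for $\sigma>0$
$$Tv:=\big((s+\mu_i)v(s)-cv,\;-cv\big),\qquad J(\sigma)v:=\Big(\frac{v(s)-v(\sigma)}{\sigma-s},\;\frac{\langle v\rangle-v(\sigma)}{\sigma+\mu_i}\Big).\tag{1}$$
On elements with no pole at $\sigma$, the map $J(\sigma)$ inverts $\sigma+\mu_i-T$, and $cJ(\sigma)v=v(\sigma)$. Write $J:=J(1)$. Up to sign, the numbers $cJ^av$, $a\ge1$, are the Taylor coefficients of $v(\cdot)$ at 1.

By (H2) and Watson's lemma, $\mathcal E_i$ contains
$$b_i:=\big(\varphi_i(s+\mu_i),\,1\big),\qquad p_i:=\Big(\frac{1-b_i(s)}{s+\mu_i},\,m_i\Big).$$
These encode $F_i$ and $(1-F_i(t))\,dt$. We have $cp_i=1$, $Tp_i=-b_i$ and $cb_i\ge0$.

For $v=\sum_iv_i\in\mathcal E^n$ and $\zeta\in\mathbb R^n$, set
$$\langle v\rangle:=\sum_i\langle v_i\rangle,\qquad Mv:=\sum_i\mu_iv_i,\qquad Cv:=(cv_i)_i,\qquad B\zeta:=\sum_i\zeta_ib_i.$$
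The range of $B$ is denoted by $\mathcal B$. From now on,
$$Q:=T+BPC,\qquad D_1:=M+BP_1C,\qquad D_0:=Q-D_1,\qquad \pi:=\sum_i\nu_ip_i.\tag{2}$$
Here $\nu$ is the positive solution of $P\nu=\nu$ for which $\langle D_1\pi\rangle=1$. Then
$$Q\pi=0,\qquad \langle Qv\rangle=0\quad\text{for all }v.\tag{3}$$

Let $\Phi(\sigma):=\mathrm{Diag}(b_i(\sigma))$. Its entries are less than one, so $\sigma-D_0$ is inverted by
$$G(\sigma)v:=J(\sigma)\big(v+BP_0e(\sigma)\big),\qquad e(\sigma):=(I-\Phi(\sigma)P_0)^{-1}v(\sigma).\tag{4}$$
Note that $CG(\sigma)v=e(\sigma)$. We write $G:=G(1)$.

A *word* is a finite, possibly empty, product of $D_0$, $D_1$ and $G$. An *elementary form* is a linear combination of the maps $v\mapsto\langle v_i\rangle$, $cT^av_i$ and $cJ^av_i$, $a\ge0$. By (1), (2) and (4), the composition of an elementary form with a word is elementary.

**Lemma 1** *Let $\psi$ be elementary and $v\in\mathcal E^n$. The function $f(\sigma):=\psi G(\sigma)v$ is meromorphic on $(0,\infty)$, and*
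$$f(\sigma)=\sum_{a\ge0}(1-\sigma)^a\,\psi G^{a+1}v\ \text{ near }1,\qquad f(\sigma)\sim\sum_{a\ge0}\sigma^{-a-1}\,\psi D_0^av\ \text{ as }\sigma\to\infty.$$

*Proof.* We have $cT^aJ(\sigma)v_i=(T^av_i)(\sigma)$, and likewise with $J^a$. So (1) and (4) show that every such $f$ is meromorphic, is analytic at 1 and tends to 0 at infinity. Now iterate the identities
$$G(\sigma)=G+(1-\sigma)GG(\sigma),\qquad \sigma G(\sigma)=I+D_0G(\sigma),$$
and apply these properties to the remainders. ∎

A word in $D_0$ and $G$ is a linear combination of the $D_0^a$, $a\ge0$, and the $G^a$, $a\ge1$. Hence the numbers $\psi G^av$, $a\ge1$, determine $\psi\omega v$ linearly for every such word $\omega$. We call this *continuation*.

**Lemma 2** *We have $\rho_0=\langle\pi\rangle$ and*
$$\rho_a=\langle D_1G^{a_k}\cdots D_1G^{a_1}D_1\pi\rangle.\tag{5}$$
*Moreover, $\rho$ determines $\langle\omega\pi\rangle$ for every word $\omega$.*

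*Proof.* Start from a state law encoded by $v$, discount at rate $\sigma$, and stop at the first failure. The expected discounted numbers of exits from the modules solve $e=v(\sigma)+\Phi(\sigma)P_0e$.

A remaining time $r$ in module $i$ contributes the occupation density $e^{-(\sigma+\mu_i)(r-t)}$ at each remaining time $t<r$. This operation is encoded by $J(\sigma)$, so the discounted occupation measure is encoded by $G(\sigma)v$. The discounted law of the state just after the failure is then encoded by $MG(\sigma)v+BP_1e=D_1G(\sigma)v$.

The mean number of visits to $i$ in a cycle is proportional to $\nu_i$. The renewal-reward theorem thus gives $D_1\pi$ for the long-run law of the state after a failure, and $\langle\pi\rangle$ for the mean duration. By the strong Markov property,
$$\mathbb E^0e^{-\sum_l\sigma_l\tau_l}=\langle D_1G(\sigma_k)\cdots D_1G(\sigma_1)D_1\pi\rangle.$$
Expanding at 1 in $\sigma_k,\dots,\sigma_1$ gives (5).

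Apply continuation to each power of $G$ in turn. This determines $\langle\omega\pi\rangle$ for all words that begin and end with $D_1$. The other words reduce to these and to $\langle\pi\rangle$, since (3) gives
$$\langle D_0v\rangle=-\langle D_1v\rangle,\quad\langle Gv\rangle=\langle v\rangle-\langle D_1Gv\rangle,\quad D_0\pi=-D_1\pi,\quad G\pi=\pi-GD_1\pi.\tag{6}$$
∎

### 2.2 The estimation procedure

Let $\gamma_{i,l}$ be the $l$th Taylor coefficient of $b_i(\cdot)$ at 1. The *coordinates* of a model are
$$\xi=\big(P_0,\;P_1,\;(\mu_i),\;(m_i),\;(\gamma_{i,l})_{l\ge0}\big).$$
The pair $(P_0,P_1)$ ranges in the affine space defined by the zero diagonals and the column sums of $P$.

Formula (5) can be evaluated from masses and Taylor coefficients alone, because $C\pi=\nu$ and $CGv=e(1)$. So each $\rho_a$ is a rational function of finitely many coordinates, smooth near every model of $\mathcal C$.

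We say that models converge if $n$ is eventually constant and every coordinate converges. The $F_i$ then converge weakly, since the $\gamma_{i,l}$ determine any vague limit point.

Fix compact sets $\Theta_1\subset\Theta_2\subset\cdots$ in $\mathcal C$. The estimator is defined as follows.

- *i*) Compute $\widehat\rho_0:=K^{-1}\sum_{l=1}^K\tau_l$ and $\widehat\rho_a:=K^{-1}\sum_{l=0}^{K-k}g_a(\tau_{l+1},\dots,\tau_{l+k})$.
- *ii*) With $\Delta(\rho,\rho'):=\sum_a4^{-|a|}\min(1,|\rho_a-\rho'_a|)$, find the least $r$ such that
$$\min_{\theta'\in\Theta_r}\Delta(\widehat\rho,\rho(\theta'))\le K^{-1/4}.$$
Take $r=1$ if there is none.
- *iii*) Let $\widehat\theta_K$ be a measurable choice of minimizer in $\Theta_r$.

This combines the minimum distance method of [Wolfowitz, 1957] with an exhaustion by compact sets, a classical device (see [Le Cam and Schwartz, 1960]).

### 2.3 The results

**Theorem 1**

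- *i*) *Two models of $\mathcal C$ with the same failure law are equal.*
- *ii*) *This is false if laws of order two are allowed. For $\alpha,\beta\in[1/2,1]$, take $n=2$, $\mu_1=0$, $\mu_2=1$, $\mu(2,1)=\alpha$, $\mu(1,2)=\beta$, and*
$$\varphi_1(z)=\frac7{\beta z^2+(6\beta+1)z+7},\qquad\varphi_2(z)=\frac1{\alpha z^2+(6\alpha-1)z+1}.$$
*Each execution time is a sum of two independent exponential times, and the failure law does not depend on $(\alpha,\beta)$.*

**Theorem 2** *Assume that $\theta\in\bigcup_r\Theta_r$ and that the $F_i$ have finite second moments.*

- *i*) *We have $\widehat\theta_K\to\theta$ in probability. In particular, the number of modules is found with probability tending to one.*
- *ii*) *Assume moreover that*

  **(H4)** *$P_1\,\mathrm{Diag}(\zeta)\,P_1=0$ only for $\zeta=0$.*

  *Then each coordinate of $\widehat\theta_K$ has error $O_{\mathbb P}(K^{-1/2})$. So does the estimate of $\mu(j,i)$ whenever $P(j,i)>0$.*

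**Remark 1** *One exponential module can already destroy identifiability. Take $n=2$, $F_1$ exponential with rate 1, $\mu_1=\mu(1,2)=0$ and $\mu_2=\mu(2,1)=1$. The failure intensity is constantly 1, so the process is Poisson whatever $F_2$ is.*

**Remark 2** *Condition (H4) holds if $P_1$ is invertible. For $\bigcup_r\Theta_r$ one may take all models of $\mathcal C$ whose laws have a finite second moment and, near 0, a density given by a convergent power series (possibly zero). Indeed, bound $n$, the rates and the second moments by $r$, and require a density $\sum_kf_kt^k$ on $[0,1/r)$ with $|f_k|\le r^{k+1}$. This gives a compact metrizable set. Irreducibility, (H1) and (H3) define an open, hence σ-compact, subset of it, because (H3) says that some $3\times3$ minor of $(\gamma_{i,k+l})_{k,l}$ is nonzero for each $i$.*

The proofs use two more lemmas, in which $\theta\in\mathcal C$. Let $U_i$ be the smallest subspace of $\mathcal E_i$ that contains $b_i$ and is stable under $T$ and $J$. Set
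$$V_i:=U_i+\mathbb Rp_i,\qquad V:=\bigoplus_iV_i.$$
Each $V_i$ is stable under $T$ and $J$, so $V$ is stable under words. An element of $V_i$ is determined by its function, since its mass is the limit at $-\mu_i$ of the analytic extension of that function.

We use (H3) only through the following fact:
$$\text{each triple }\ (b_i,Tb_i,T^2b_i),\quad(c,cT,cT^2)|_{U_i},\quad(\langle\cdot\rangle,c,cT)|_{U_i}\ \text{ is linearly independent.}\tag{7}$$
Indeed, recall that $c=-\langle T\cdot\rangle$. A dependence in any of the triples gives a nonzero polynomial $h$ of degree at most two with $cJ^ah(T)b_i=0$ for all $a$. The function of $h(T)b_i$ then vanishes. So $h\varphi_i$ is a polynomial, contrary to (H3).

**Lemma 3** *Let $W\subset\mathcal E^n$ be a subspace stable under words, and let $Z_i:=\{v_i:v\in W\}$.*

- *i*) *We have $Z_i\subset W+\mathcal B$. If $v\in W$ and $Cv=0$, then every $v_i$ is in $W$.*
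- *ii*) *If $b_i\in Z_i$, then $U_i\subset Z_i$.*
- *iii*) *If $b_i\notin Z_i$ for all $i$, then $Z_i\subset W$ for all $i$, and $C$ vanishes on $W$.*

*Proof.* *i*) By (H1), there is a polynomial $h$ such that $h(M)$ is the projection on $\mathcal E_i$. By (2), $h(D_1)v-h(M)v$ lies in $\mathcal B$, and it vanishes if $Cv=0$.

*ii*) Since $(Qv)_i-Tv_i\in\mathbb Rb_i$, the space $Z_i$ is stable under $T$. With $\psi v:=(P_0Cv)_i$, formula (4) reads
$$(Gv)_i=Jv_i+(\psi Gv)\,Jb_i.$$
It is therefore enough to show that $Jb_i\in Z_i$. Suppose not, and take $v\in W$ with $v_i=b_i$. The formula gives $\psi Gv=-1$ and $(Gv)_i=0$. By induction it gives $\psi G^av=0$ and $(G^av)_i=0$ for $a\ge2$. By Lemma 1, $\psi G(\sigma)v$ is then identically $-1$ and tends to 0, which is absurd.

*iii*) Let $v\in W$, and choose $\zeta$ with $v_i+B\zeta\in W$. Then $\zeta_jb_j\in Z_j$ for every $j$, so $\zeta=0$ and $v_i\in W$. Take $j$ with $P(j,i)>0$. Since $(Qv_i)_j=P(j,i)(cv_i)b_j$ lies in $Z_j$, we get $cv_i=0$. ∎

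**Lemma 4**

- *i*) *If $v\in\mathcal E^n$ and $\langle\omega v\rangle=0$ for all words $\omega$, then $v=0$.*
- *ii*) *The vectors $\omega\pi$ span $V$.*

*Proof of i).* Let $W$ be the space of such vectors, and let $A:=\{i:b_i\in Z_i\}$. Suppose first that $A$ is empty. For $v\in W$, Lemma 3 gives $\langle v_i\rangle=0$ and $CG^av=0$ for all $i$ and $a$. Then $e(\cdot)=0$ in (4), so $v(\cdot)=0$ and $v=0$.

We now rule out $A\ne\emptyset$. Let $q$ be the quotient map modulo $W$. Both $D_1$ and the mass pass to the quotient. Let $E$ be the span of the $qb_j$, $j\in A$.

For $i\in A$ and $x\in U_i$, Lemma 3 gives $\zeta$ with $x+B\zeta\in W$. Taking components shows that $\zeta$ is supported by $A$. Hence $qU_i\subset E$.

The operator $D_1$ equals $\mu_i$ on $E_i:=q(U_i\cap\ker c)$. By (7), the mass is not identically zero on $E_i$. The $E_i$, $i\in A$, are thus nonzero and in direct sum, while $\dim E\le\#A$. It follows that:

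- each $E_i$ is a line on which the mass is injective;
- $E=\bigoplus_{i\in A}E_i$;
- the $qb_j$, $j\in A$, are independent.

Fix $i\in A$. By (7), there is $x\in U_i$ with $\langle x\rangle=cx=0$ and $cTx=1$. Then $x\in W$, so $y:=Qx=Tx$ is in $W$, and $cy=1$.

The vector $(D_1-\mu_i)y=\sum_jP_1(j,i)b_j$ is in $W$, so its mass is zero. Thus column $i$ of $P_1$ vanishes, $D_1=\mu_i$ on $U_i$, and $qU_i=E_i$. As $\langle Ty\rangle=-1$, we obtain $qTy=-qb_i$. Now $Qy\in W$ gives
$$\sum_jP(j,i)b_j-b_i\in W.$$
Every module appearing in this nonzero vector belongs to $A$. This contradicts the independence of the $qb_j$.

*Proof of ii).* Let $W\subset V$ be the span of the $\omega\pi$. Put $Y_i:=W\cap V_i$, and let $A$ now be the set of $i$ such that $c$ vanishes on $Y_i$.

We first show that $Y_i=0$ for $i\in A$. On $Y_i$ we have $T=Q$, so $TY_i\subset Y_i$. Also $Z_i/Y_i$ is finite-dimensional, by Lemma 3 *i*). We extend $T|_{Y_i}$ to a map $\widetilde T$ of $Z_i$ such that $1+\mu_i-\widetilde T$ is onto.

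- If $b_i\in Z_i$, then $Z_i=V_i$, and we take $\widetilde T=T$.
- Otherwise, we let $\widetilde Tz$ be the component of $Tz$ on $Z_i$ in $Z_i\oplus\mathbb Rb_i$. Then $\widetilde Tv_i=(Qv)_i$ and $(D_1v)_i=\mu_iv_i$ for $v\in W$. Hence $(1+\mu_i-\widetilde T)(Gv)_i=v_i$.

The map induced by $1+\mu_i-\widetilde T$ on $Z_i/Y_i$ is onto, hence injective. So any preimage of an element of $Y_i$ lies in $Y_i$, which gives $JY_i\subset Y_i$. All the forms $cJ^a$ then vanish on $Y_i$, and $Y_i=0$.

For $j\notin A$, choose $y_j\in Y_j$ with $cy_j=1$. Let $Z$ be the projection of $W$ on $\bigoplus_{i\in A}V_i$. Suppose that $v\in W$ has $cv_i=0$ for all $i\in A$. Lemma 3 *i*), applied to $v-\sum_{j\notin A}(cv_j)y_j$, gives $v_i\in Y_i=0$ for $i\in A$. Hence $\dim Z\le\#A$.

On the other hand, Lemma 3 *i*) gives
$$(Z+\mathcal B)/\mathcal B\simeq\bigoplus_{i\in A}(Z_i+\mathbb Rb_i)/\mathbb Rb_i.$$
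No summand is zero, because $p_i\in Z_i$ and, by (7), $p_i\notin\mathbb Rb_i$. So every summand is a line, and $Z\cap\mathcal B=0$.

If $A$ were nonempty and proper, irreducibility would give $j\notin A$ and $i\in A$ with $P(i,j)>0$. The projection of $Qy_j$ would then be a nonzero element of $Z\cap\mathcal B$.

If $A$ contained all modules, every $Z_i$ would have dimension at most two. By (7) and Lemma 3 *ii*) and *iii*), $C$ would vanish on $W$, although $C\pi=\nu$.

So $A$ is empty. Subtracting multiples of the $y_j$ as above shows that $W=\bigoplus_jY_j$. Each $j$ has a predecessor $i$, and the $j$th component of $Qy_i$ gives $b_j\in Y_j$. By Lemma 3 *ii*), $Y_j$ contains $U_j$. It also contains $p_j$, so $W=V$. ∎

*Proof of Theorem 1 i).* By Lemmas 2 and 4, the rule $\omega\pi\mapsto\omega'\pi'$ defines an isomorphism from $V$ onto $V'$ that preserves $Q$, $D_1$ and the mass. We identify the two spaces, and must show that their decompositions into modules agree.

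*The rates agree.* For real $\lambda$, consider
$$L_\lambda:=\{v:\ D_1v=\lambda v,\ D_1Qv=\lambda Qv\}.\tag{8}$$
Let $v\in L_\lambda$ and $\mu_j\ne\lambda$. By (2), both $v_j$ and $Tv_j$ lie in $\mathbb Rb_j$, so $v_j=0$ by (7). Thus $L_{\mu_i}\subset V_i$, and $L_\lambda=0$ when $\lambda$ is not a rate. Put
$$V_i^1:=V_i\cap\ker c,\qquad V_i^2:=V_i^1\cap\ker cT.$$
By (7),
$$V_i^2\ne0,\qquad V_i^2+TV_i^2=V_i^1,\qquad V_i^1+TV_i^1=V_i.\tag{9}$$
Since $V_i^2\subset L_{\mu_i}$, the rates are exactly the $\lambda$ with $L_\lambda\ne0$. Therefore $n=n'$ and $\mu_i=\mu_i'$.

*The projections on the modules agree.* We argue by induction on $i$, that is, in increasing order of rate. Suppose the projections agree for all $j<i$. Let $H:=\bigoplus_{j>i}V_j$. Then $V_i\oplus H=V_i'\oplus H'$, and the projection on this space is common to both models.

Compress $Q$ and $D_1$ by this projection, to obtain $Q_+$ and $D_+$. They have the form (2), with submatrices of $P$ and $P_1$. Set
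$$u:=\sum_{j>i}P(j,i)b_j,\qquad u_1:=\sum_{j>i}P_1(j,i)b_j,\qquad \ell v:=\sum_{j>i}P(i,j)\,cv_j.$$
Because $cb_j\ge0$ and $P_1\ge0$,
$$z:=(D_+-\mu_i)u=\sum_{j\ge i}\zeta_jb_j\qquad\text{with }\ \zeta_j\ge(\mu_j-\mu_i)P(j,i)\ge0.\tag{10}$$
In particular, $z\ne0$ if $u\ne0$.

Let $L$ be the space (8) for $Q_+$, $D_+$ and $\lambda=\mu_i$. As before, $L\subset V_i$. A vector $x\in V_i$ is in $L$ if and only if
$$(cx)u_1=0\qquad\text{and}\qquad(cTx)u_1+(cx)z=0.$$
Write $\Gamma Y:=Y+Q_+Y$. By (9), there are three cases.

| Case | $L$ | $\Gamma L$ | $\Gamma^2L$ |
|---|---|---|---|
| $u_1\ne0$ | $V_i^2$ | $V_i^1$ | $V_i$ |
| $u_1=0,\ u\ne0$ | $V_i^1$ | $V_i$ | $V_i\oplus\mathbb Ru$ |
| $u=0$ | $V_i$ | $V_i$ | $V_i$ |

The spaces $L$, $\Gamma L$ and $\Gamma^2L$ are common to the two models, and the last case is the only one with $\Gamma L=L$. So, after exchanging the models if necessary,
$$V_i'=V_i\qquad\text{or}\qquad V_i'=V_i\oplus\mathbb Ru\ \text{ with }u\ne0.$$

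The transposes of $Q_+$ and $D_+$ on the algebraic dual also have the form (2). The roles of $b_j$ and $v\mapsto cv_j$ are exchanged, and $P$ and $P_1$ are transposed. The argument just given used only the first two triples in (7), the inequalities $cb_j\ge0$ and $0\le P_1\le P$, the zero diagonals and the ordering of the rates. It therefore applies to the annihilators of $H$ and $H'$, with $\ell$ in place of $u$. We obtain
$$H'=H,\qquad\text{or}\quad H'=H\cap\ker\ell,\qquad\text{or}\quad H=H'\cap\ker\ell'.$$

If $V_i'=V_i$, then $H$ and $H'$ are nested complements of the same space. They are equal, as required.

Suppose instead that $V_i'=V_i\oplus\mathbb Ru$. Then $u\in H\setminus H'$. This forces $H'=H\cap\ker\ell$ and
$$\ell u=\sum_{j>i}P(i,j)(cb_j)P(j,i)>0.$$
Since $u\in V_i'$, the second model gives $z=(c'u)u_1'\in H'$, so $\ell z=0$. But (10) gives $\ell z\ge(\mu_{i+1}-\mu_i)\,\ell u>0$. This contradiction completes the induction.

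*The parameters agree.* The operator $T$ is the block diagonal part of $Q$, so it is common to the two models. So is $c=-\langle T\cdot\rangle$. Take $x\in V_i$ with $cx=1$. For $j\ne i$,
$$(Qx)_j=P(j,i)b_j,\qquad(D_1x)_j=P_1(j,i)b_j.\tag{11}$$
Taking masses gives $P=P'$ and $P_1=P_1'$, and then $b_j=b_j'$. Finally, the numbers $cJ^ab_j$ determine $\varphi_j$ near $1+\mu_j$. Hence $F_j=F_j'$. ∎

*Proof of Theorem 1 ii).* The denominators have positive coefficients. Their discriminants are $36t^2-16t+1>0$, with $t=\beta$ and $t=\alpha$. So the laws are as stated. We have $cb_1=cb_2=0$ and
$$\beta Tb_1=7p_1-(6\beta+1)b_1,\qquad\alpha Tb_2=p_2-(6\alpha-1)b_2.$$
Here $\nu_1=\nu_2$. Put
$$x_1:=\nu_1(p_1-\beta b_1-\alpha b_2),\qquad x_2:=\nu_1(p_2+\beta b_1+\alpha b_2).$$
Substitution in (2) gives
$$\pi=x_1+x_2,\qquad D_1x_1=0,\qquad D_1x_2=x_2,\qquad Qx_2=-Qx_1=7x_1+x_2.$$
The span of $x_1,x_2$ is stable under $D_0$, hence under $G$. From $\langle D_1\pi\rangle=1$ and (3), we get $\langle x_2\rangle=1$ and $\langle x_1\rangle=-1/7$. None of these relations involves $\alpha$ or $\beta$. By Lemma 2, neither does $\rho$. ∎

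*Proof of Theorem 2 i).* Group the cycles into blocks, each ending with its first cycle that contains a failure. The blocks are independent and identically distributed. Their durations and failure counts have finite second moments, as do those of the segment before the first cycle.

Fix $a=(a_1,\dots,a_k)$, and sum $g_a(\tau_{l+1},\dots,\tau_{l+k})-\rho_a$ over the failures $l$ of one block. These sums form a stationary, centered, $k$-dependent sequence. Each is bounded by the failure count of its block.

The first $K$ failures meet at most $K$ blocks. Apply Doob's inequality in each residue class modulo $k+1$, and bound the incomplete block by the largest of the $K$ counts. This gives
$$\mathbb E|\widehat\rho_a-\rho_a|\le\kappa(|a|+1)K^{-1/2},$$
where $\kappa$ depends only on $\theta$. The same argument with the block durations covers $a=0$. There are $2^{d-1}$ indices with $|a|=d\ge1$, so $\Delta(\widehat\rho,\rho(\theta))=O_{\mathbb P}(K^{-1/2})$.

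Let $r$ be the least index with $\theta\in\Theta_r$. If $r>1$, Theorem 1 and compactness put $\rho(\theta)$ at a positive distance from $\rho(\Theta_{r-1})$. So the procedure selects $r$ with probability tending to one, and on that event
$$\Delta\big(\rho(\widehat\theta_K),\rho(\theta)\big)\le2\Delta\big(\widehat\rho,\rho(\theta)\big)=O_{\mathbb P}(K^{-1/2}).\tag{12}$$
The map $\rho$ is a continuous injection on the compact set $\Theta_r$, so its inverse is continuous. Consistency follows. ∎

*Proof of Theorem 2 ii).* A *tangent vector* $\dot\xi$ is any direction in the affine space of coordinates. In particular, the $\dot b_i(s)=\sum_l\dot\gamma_{i,l}(s-1)^l$ are arbitrary formal series. We show that only $\dot\xi=0$ annihilates all the differentials $d\rho_a$, and then deduce a Lipschitz bound.

*An equation for the transforms.* Consider the vectors and forms
$$y=G^{a_k}D_1\cdots G^{a_1}D_1\pi\quad(k\ge1),\qquad\chi=\langle D_1G^{a_k}\cdots D_1G^{a_1}\,\cdot\,\rangle\quad(k\ge0),$$
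with positive exponents chosen separately for each.

The vectors $Cy$ span $\mathbb R^n$. Indeed, suppose that $\zeta^\top Cy=0$ for all $y$. By continuation, $\zeta^\top C$ vanishes on every $\omega D_1\pi$. By (3), (6) and Lemma 4 *ii*), it vanishes on $QV$. So $\zeta_i\,cTx=0$ for $x\in V_i^1$, and $\zeta=0$.

The rows $\chi B$ also span $\mathbb R^n$. If $\chi B\zeta=0$ for all $\chi$, then continuation, (6) and Lemma 4 *i*) give $B\zeta=0$.

By (H4), we can therefore choose $n$ pairs $(\chi,y)$ for which the vectors
$$\big((\chi BP_1)_i\,(P_1Cy)_i\big)_{i\le n}\tag{13}$$
are independent. For each pair, let $f(s):=\chi D_1G(s)D_1y$. By Lemma 1, its $l$th Taylor coefficient at 1 is $\pm\rho_a$ for an index with $|a|\le l+l_0$, where $l_0$ is fixed.

Call a rational function of $s$ *small* if it vanishes at infinity, has a denominator of the form $(s-1)^k(s+\mu_i)$, and has coefficients that are smooth in finitely many coordinates. Induction with (1) and (4) shows that
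$$(D_1y)_i(s)=\big((P_1Cy)_i+\text{small}\big)\,b_i(s)+\text{small}.$$
Also, $\chi$ involves only masses and Taylor coefficients at 1. So $\chi J(s)v=\text{small}\cdot v(s)+\text{small}$ for $v=b_i$ and $v=(D_1y)_i$.

Substituting in (4) gives $f(s)=\Xi(s,b(s),\xi)$, where $b(s):=(b_i(s))_i$. The function $\Xi(s,\eta,\xi)$ involves finitely many coordinates. It is rational in $(1/s,\eta)$ and regular at $(0,0)$, with
$$\Xi(\infty,\eta,\xi)=\chi BP_1\big(I-\mathrm{Diag}(\eta)P_0\big)^{-1}\mathrm{Diag}(\eta)\,P_1Cy.\tag{14}$$

The identity $f=\Xi$ holds between formal Laurent series at 1 for all nearby values of the coordinates. Indeed, it uses no positivity, each coefficient involves finitely many coordinates, and finitely many Taylor coefficients can always be realized in $\mathcal E$. Stack the $n$ identities and differentiate. For every tangent vector,
$$\dot b(s)=\Lambda(s)^{-1}\Big(\dot f(s)-\partial_\xi\Xi(s,b(s),\xi)\,\dot\xi\Big),\qquad\Lambda(s):=\partial_\eta\Xi(s,b(s),\xi).\tag{15}$$
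The matrix $\Lambda$ is meromorphic on $(0,\infty)$. It is invertible as such, because its limit at infinity has the rows (13).

*The differentials have no common kernel.* Suppose that all the $\dot\rho_a$ vanish. Then $\dot f=0$, so (15) shows that $\dot b_i$ is the Taylor series of a meromorphic function with an asymptotic expansion at infinity. This function tends to zero, since $\Xi(\infty,0,\xi)=0$ for all $\xi$. Thus $\dot b_i$, with mass zero, belongs to $\mathcal E$.

We can now evaluate (1), (2) and (4) at $\xi+\varepsilon\dot\xi$, with scalars in $\mathbb R[\varepsilon]/(\varepsilon^2)$. Lemma 1 and identities (3) and (6) hold there with the same proofs. Continuation then shows that $\langle\omega\pi\rangle$ has zero derivative for every word.

Define $S:V\to\mathcal E^n$ by letting $S(\omega\pi)$ be the derivative of $\omega\pi$, for any linear combination $\omega$ of words. This is well defined. If $\omega\pi=0$, Leibniz's rule shows that its derivative $v$ has $\langle\omega_1v\rangle=0$ for all words $\omega_1$, and Lemma 4 *i*) applies. On $V$ we have
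$$SD_1=D_1S+\dot D_1,\qquad SQ=QS+\dot Q,\qquad\langle S\cdot\rangle=0.\tag{16}$$

For $x\in V_i^1$, the first identity reads $(D_1-\mu_i)Sx=-\dot\mu_ix$. The $i$th component of the left side lies in $\mathbb Rb_i$, and $\dim V_i^1\ge2$. So $\dot\mu_i=0$. Hence $\dot T=0$, and both $\dot Q$ and $\dot D_1$ vanish on $V_i^1$.

For $x\in V_i^2$, the vector $Sx$ therefore satisfies the equations in (8) with $\lambda=\mu_i$. As before, this gives $Sx\in\mathcal E_i$. By (H4), column $i$ of $P_1$ is nonzero, so these equations also give $cSx=cTSx=0$. It follows that $STx=TSx$ and $ST^2x=T^2Sx$. By (9), $SV_i\subset\mathcal E_i$.

The diagonal blocks of the second identity in (16) now give $ST=TS$, and hence $SJ=JS$. For $x\in V_i$,
$$cJ^aSx=-\langle STJ^ax\rangle=0\qquad\text{and}\qquad\langle Sx\rangle=0.$$
So $S=0$. Thus $\dot Q$ and $\dot D_1$ vanish on $V$, and $\dot\pi=0$. From (11) we get $\dot P=\dot P_1=0$ and $\dot b_j=0$. Then $\dot\pi=0$ gives $\dot\nu=0$ and $\dot m_i=0$. We have proved that $\dot\xi=0$.

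*The Lipschitz bound.* The $d\rho_a$ are finite combinations of coordinate differentials, and the tangent vectors form the full algebraic dual of the space of such combinations. By the previous step, every coordinate differential is therefore a finite combination of the $d\rho_a$.

Let $\xi^{(d)}$ consist of all coordinates except the $\gamma_{i,l}$ with $l>d$. The pole of $\Lambda^{-1}$ at 1 has finite order. So (15) expresses $d\gamma_{i,l}$ through a fixed finite set of coordinate differentials and the $d\rho_a$ with $|a|\le l+l_1$, where $l_1$ is fixed. Hence, for all large $d$, the differential of $\xi^{(d)}$ is a linear function of the $d\rho_a$ with $|a|\le2d$.

Give $\gamma_{i,l}$ the weight $l$. By induction on (4), after $j$ applications of $G$ in (5), the $l$th Taylor coefficient of the current vector has weight at most $j+l$ and its masses have weight at most $j$. So $\rho_a$ is a polynomial of weight at most $|a|$ in the $\gamma_{i,l}$, $l\ge1$, with coefficients smooth in the other coordinates.

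For $|a|\le2d$, it follows that $\rho_a$ is affine in the coordinates outside $\xi^{(d)}$. Write $\delta$ for the difference between the values at $\theta'$ and at $\theta$. For $\theta'$ near $\theta$, Taylor's formula gives
$$\|\delta\xi^{(d)}\|\le\kappa_d\sum_{|a|\le2d}|\delta\rho_a|+\kappa_d\,\|\delta\xi^{(d)}\|\,\|\delta\xi^{(2d)}\|.$$
Take $\theta'=\widehat\theta_K$. By consistency, the last term is at most half the left side with probability tending to one. The bound (12) then gives $\|\delta\xi^{(d)}\|=O_{\mathbb P}(K^{-1/2})$. The statement on $\mu(j,i)=P_1(j,i)/P(j,i)$ follows. ∎

## 3 Conclusion

Among Littlewood models with distinct module failure rates and execution time laws that are regular at the origin and of order at least three, failure times determine the architecture and all failure parameters. At order two, a whole square of interface failure probabilities can give the same failure law. Under the further assumptions of Theorem 2, the transition and failure parameters are estimated at the parametric rate. With phase-type execution times the model is a structured Markovian arrival process, so it supplies an identifiable target for filter-based calibration as proposed in [Ledoux, 2005].

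Some questions are left open. Condition (H2) excludes unshifted gamma and Weibull laws with non-integer shape, and we do not know whether it can be removed. We have not treated execution times that depend on the next module, which [Littlewood, 1979] allows. Finally, the rate in Theorem 2 is pointwise in $\theta$, and we make no claim about the efficiency or the computational cost of the estimator.
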